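\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\spt}{\operatorname{spt}}
\renewcommand{\d}{\,\mathrm d}

\begin{document}

\title[Classification complexity of convex classes]{The classification complexity of convex classes for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
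We study the Barron norm which is needed to separate a convex body in $\R^d$, $d\geq3$, from its complement across a gap of width $\delta$. It is always $O(\delta^{-d/2})$, and the exponent is optimal. For a generic intersection of two smooth uniformly convex bodies, for example a ball and an ellipsoid, the exact order is $\delta^{-(3d-1)/6}$, although each body alone only requires $\delta^{-1}$. The lower bounds come from the Fourier decay of measures on an edge of the body. For $d\geq 7$, we also find the exact risk decay rate of these intersections when the classes touch.
\end{abstract}

\maketitle

\section{Introduction}

A classifier has much more freedom than the solution of a regression problem, since only its sign is prescribed. E and Wojtowytsch \cite{EW} therefore measure a classification problem by its \emph{complexity}: the least Barron norm of a function which is at least $1$ on one class and at most $-1$ on the other. This number controls their a priori estimates for two-layer networks. For classes at distance $\delta$, they show that it is of order $\delta^{-1}$ for two half-spaces and for two concentric spheres, and at least of order $\delta^{-d/2}$ for some labelling of a grid in $\R^d$.

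In both easy examples, the classes are separated by the boundary of a convex set. The hard example is obtained by averaging over all labellings and has no geometric structure. In this article, we ask whether convexity is responsible for the difference: \emph{how large can the complexity of a convex class be, and which feature of its boundary makes it large?} We obtain the following picture in every dimension $d\geq 3$.
\begin{enumerate}
\item Smooth bodies, polytopes and intersections of two balls have complexity of order $\delta^{-1}$. Thus neither curvature nor edges are an obstacle by themselves.

\item The transversal intersection of two smooth uniformly convex bodies has complexity $O(\delta^{-(3d-1)/6})$, and generically this is the exact order. An explicit example is the intersection of a ball with a concentric ellipsoid. If the classes touch and the data are uniformly distributed, the least risk at norm $Q$ in the generic case is of order $Q^{-12/(3d-1)}$ for $d\geq7$.

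\item Every convex body has complexity $O(\delta^{-d/2})$, and one explicit convex body has complexity $\delta^{-d/2+o(1)}$. A single convex class therefore reaches the exponent in the lower bound of \cite{EW} for arbitrary labels.
\end{enumerate}

The best upper bound for convex classes which we can extract from earlier work is $\delta^{-(d+1)/2}$, see Remark \ref{remark earlier upper}. Lower bounds on the Barron norm are known when the \emph{values} of a function are prescribed, exactly or approximately \cite{OWSS,EWrep,Woj,Mai}. They do not transfer to signs: the indicator function of a ball is expensive to approximate, yet $1-|x|^2$ classifies the ball. We are not aware of an earlier lower bound beyond $\delta^{-1}$ for any convex class. The positive results on piecewise regular decision boundaries in \cite{CPV,GP} use networks with three hidden layers.

We proceed in three steps. Section \ref{section convex} contains the definitions and the upper bound for all convex bodies. In Section \ref{section edges}, we prove a general lower bound for classes with an edge, apply it to rough and to smooth edges, and match it by a construction in the smooth case. Touching classes are treated in Section \ref{section touching}.

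Both upper bounds rest on the fact that the Barron norm of a bump function is controlled by its smallest width, however long it is in the other directions. The lower bounds rest on the fact that no polynomial separates a quadrant from its complement.

\subsection{Notation}

Throughout, $d\geq3$, $\sigma(s)=\max\{s,0\}$ and $\Omega=\overline{B_2(0)}\subseteq\R^d$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\hat\mu(\xi)=\int e^{-i\xi\cdot x}\d\mu(x)$. Constants $c,C>0$ may change between lines. They may depend on the dimension and on the body under consideration, but never on a scale parameter. We write $A\asymp B$ if $cB\leq A\leq CB$. Estimates in $\delta$ are claimed for all sufficiently small $\delta$, and estimates in $Q$ for all sufficiently large $Q$.

\section{Complexity of convex classes}\label{section convex}

\subsection{Preliminaries}

The Barron norm of $f:\Omega\to\R$ is
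\[
\|f\|_\B=\inf\Big\{\E_\pi\big[|a|\,(|w|+|b|)\big] : f(x)=\E_{(a,w,b)\sim\pi}\big[a\,\sigma(w\cdot x+b)\big]\text{ for all }x\in\Omega\Big\},
\]
where $\pi$ ranges over probability measures on $\R\times\R^d\times\R$. Another choice of norm on $\R^d$ only affects constants.

\begin{definition}
A \emph{convex body} is a compact convex set $K\subseteq B_2(0)$ with non-empty interior. We set $y_x=1$ for $x\in K$ and $y_x=-1$ otherwise. The \emph{complexity of $K$ at scale $\delta$} is
\[
Q_K(\delta)=\inf\big\{\|f\|_\B : y_xf(x)\geq1\text{ for all }x\in\Omega\text{ with }\dist(x,\partial K)\geq\delta\big\}.
\]
\end{definition}

This is the complexity of \cite{EW} for any data distribution with support $\{x\in\Omega:\dist(x,\partial K)\geq\delta\}$. We need one tool to bound Barron norms from above and one to bound them from below. Both are forms of the Radon transform description of the norm in \cite{OWSS}. For the first, see also \cite[Lemma 2.1]{Mai}.

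\begin{lemma}[Bump functions]\label{lemma bump}
Let $G\in C_c^\infty(B_R(0))$ and $Z(x)=Ax+b$ with $A\in\R^{d\times d}$. Then
\[
\|G\circ Z\|_\B\leq C_{d,R}\,\|G\|_{C^{d+3}}\,(1+\|A\|).
\]
\end{lemma}

\begin{proof}
We may assume that $|b|\leq R+2\|A\|$, since otherwise $G\circ Z=0$ on $\Omega$. Fourier inversion gives $G(z)=\int_{S^{d-1}}g_\theta(\theta\cdot z)\d\theta$ with the real functions
\[
g_\theta(s)=\frac1{2(2\pi)^d}\int_\R\hat G(\tau\theta)\,|\tau|^{d-1}e^{i\tau s}\d\tau .
\]
The function $|\tau|^{d+1}\hat G(\tau\theta)$ and its first three derivatives have $L^1$-norm at most $C\|G\|_{C^{d+3}}$. Hence $|g_\theta''(s)|\leq C\|G\|_{C^{d+3}}(1+|s|)^{-3}$. Since $g_\theta$ and $g_\theta'$ vanish at $-\infty$,
\[
G(Z(x))=\int_{S^{d-1}}\int_\R g_\theta''(s)\,\sigma\big(A^T\theta\cdot x+\theta\cdot b-s\big)\d s\d\theta ,
\]
and this representation has the required norm.
\end{proof}

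In particular, smooth functions on $\R^d$ have finite Barron norm on $\Omega$.

\begin{lemma}[Test measures]\label{lemma dual}
Let $\nu$ be a finite signed measure on $\Omega$ which annihilates affine functions. Then
\[
\Big|\int f\d\nu\Big|\leq\frac{\|f\|_\B}{2\pi}\,\sup_{|\theta|=1}\int_\R\frac{|\hat\nu(\tau\theta)|}{\tau^2}\d\tau .
\]
\end{lemma}

\begin{proof}
We have $\sigma(s)=\frac s2+\frac1{2\pi}\int_\R(1-\cos\tau s)\,\tau^{-2}\d\tau$. By Fubini's theorem, $|\int\sigma(w\cdot x+b)\d\nu|\leq\frac1{2\pi}\int_\R|\hat\nu(\tau w)|\,\tau^{-2}\d\tau$. The right hand side is positively one-homogeneous in $w$. Now integrate over a representation of $f$.
\end{proof}

If $K=\{F\geq0\}$ for a concave function $F$ with $F(x_0)>0$, then concavity along the rays from $x_0$ shows that
\begin{equation}\label{eq concave}
y_xF(x)\geq c\,\dist(x,\partial K)\qquad\forall\ x\in\R^d.
\end{equation}

\begin{example}\label{example easy}
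The Barron norm dominates the Lipschitz constant, so $Q_K(\delta)\geq c/\delta$ for every convex body. This is sharp in the following cases.
\begin{enumerate}
\item If $\partial K$ is smooth, take $C/\delta$ times a smooth function which has the correct sign and agrees with the signed distance near $\partial K$.
\item If $K=\{\ell_1\leq0,\dots,\ell_N\leq0\}$ is a polytope, take $1-\frac C\delta\sum_i\sigma(\ell_i)$.
\item If $K$ is the intersection of two balls, write $K=\{u\geq0,\,v\geq0\}$ with $u=r_1^2-|x-x_1|^2$ and $v=r_2^2-|x-x_2|^2$. Since $u-v$ is affine, $\min\{u,v\}=u-\sigma(u-v)$ has finite Barron norm, and \eqref{eq concave} applies.
\end{enumerate}
\end{example}

\subsection{Approximation of convex functions}

Locally, $\partial K$ is the graph of a convex function of $n=d-1$ variables. We decompose this function into bumps whose shape is adapted to it. We write $x=(x',x_d)$ for points in $\R^d$.

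\begin{lemma}\label{lemma convex function}
Let $\phi:\R^n\to\R$ be convex and Lipschitz-continuous, and let $\zeta\in C_c^\infty(\R^d)$. For every $\eps\in\{2^{-k}:k\in\N\}$ there exists a smooth function $\phi_\eps$ such that
\[
\|\phi_\eps-\phi\|_{L^\infty(\R^n)}\leq C\eps,\qquad\big\|\zeta(x)\,\phi_\eps(x')\big\|_\B\leq C\,\eps^{-(n-1)/2}.
\]
\end{lemma}

\begin{proof}
Until Step 4, $x$ denotes a point in $\R^n$. Let $F=\phi+\frac12|\cdot|^2$ and let $F^*$ be its Legendre transform. The function
\[
V_x(p)=F^*(p)+F(x)-p\cdot x
\]
is convex and non-negative, and it vanishes at a subgradient $p_x\in\partial F(x)$. Consider the convex set and the norm
\[
D_x=\{p:V_x(p)\leq\eps\},\qquad|h|_x=\frac1\eps\max_{p,q\in D_x}(p-q)\cdot h .
\]
Strong convexity of $F$ gives $V_x(p)\leq\frac12|p-p_x|^2$, so $B_{\sqrt\eps}(p_x)\subseteq D_x$. For $p\in D_x$ we have $p\cdot h\leq F(x+h)-F(x)+1$ for all $h$. Thus the sets $D_x$ stay in a bounded set when $x$ does.

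{\bf Step 1. The norms vary slowly.} Fix $x$ and let $T(p)=\max\{1,V_x(p)/\eps\}$. By convexity, $p_x+(p-p_x)/T(p)\in D_x$. Hence $\{T\leq t\}$ lies in a translate of $tD_x$, and for all $k\geq0$
\begin{equation}\label{eq T}
|(p-p_x)\cdot h|\leq\eps\,T(p)\,|h|_x,\qquad\int_{\R^n}T^ke^{-T/4}\d p\leq C_k|D_x| .
\end{equation}
Let $|h|_x\leq\frac12$ and $U_h(p)=(p-p_x)\cdot h-V_x(p)$. Since $T-1\leq V_x/\eps\leq T$, we have
\begin{equation}\label{eq U}
-\tfrac32\,T\leq U_h/\eps\leq1-\tfrac12\,T .
\end{equation}
Furthermore $V_{x+h}=\max U_h-U_h$ and $0\leq\max U_h\leq\eps/2$. It follows that $V_{x+h}\leq2\eps$ on $D_x$ and that $T\leq4$ on $D_{x+h}$. So $D_x$ lies in a translate of $2D_{x+h}$, and $D_{x+h}$ lies in a translate of $4D_x$. In particular
\begin{equation}\label{eq slow}
\tfrac12\,|\cdot|_x\leq|\cdot|_{x+h}\leq4\,|\cdot|_x\quad\text{and}\quad|D_{x+h}|\geq2^{-n}|D_x|\qquad\text{if }|h|_x\leq\tfrac12 .
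\end{equation}

{\bf Step 2. Smoothing.} For $\tau>0$ let $\pi_{x,\tau}$ be the probability measure with density proportional to $e^{(p\cdot x-F^*(p))/\tau}$, and set $F_\tau(x)=\int(p\cdot x-F^*(p))\d\pi_{x,\tau}(p)$. In the notation of Step 1,
\[
F_\tau(x+h)=F(x)+p_x\cdot h+\frac{\int U_h\,e^{U_h/\tau}\d p}{\int e^{U_h/\tau}\d p}.
\]
Let $\tau\in\{\eps,2\eps\}$ and $|h|_x\leq\frac12$. By \eqref{eq U}, $e^{U_h/\tau}\leq e^{1-T/4}$ and the denominator is at least $e^{-3/2}|D_x|$. By \eqref{eq T}, the numerator and its $h$-derivatives of any fixed order, measured in the norm $|\cdot|_x$, are $O(\eps|D_x|)$. Those of the denominator are $O(|D_x|)$. Therefore $|F_\eps-F|\leq C\eps$, and $G=F_\eps-F_{2\eps}$ satisfies
\begin{equation}\label{eq G}
\big|D^kG(x)[h_1,\dots,h_k]\big|\leq C_k\,\eps\,|h_1|_x\cdots|h_k|_x\qquad\forall\ k\geq0 .
\end{equation}

{\bf Step 3. A volume estimate.} Let $m(x)$ be the mean and $\Gamma_x$ the covariance matrix of $\pi_{x,\eps}$. Then $Dm(x)=\Gamma_x/\eps$ is positive definite, so $m$ is injective. By \eqref{eq T}, $|m(x)-p_x|\leq C\diam D_x$, so $m$ is bounded on bounded sets, uniformly in $\eps$. The density of $\pi_{x,\eps}$ is at most $e/|D_x|$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume $C\sqrt{\det\Gamma_x}$. Hence $|D_x|^2\leq C\det\Gamma_x$, and for every fixed ball $B'$
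\begin{equation}\label{eq volume}
\int_{B'}|D_x|^2\d x\leq C\eps^n\int_{B'}\det Dm\d x=C\eps^n\,|m(B')|\leq C\eps^n .
\end{equation}

{\bf Step 4. Decomposition into bumps.} Let $B\subseteq\R^n$ be a ball which contains the projection of $\spt\zeta$. Denote by $S_x\subseteq B_1(0)$ the unit ball of $|\cdot|_x$. Choose a maximal family of points $x_j\in B$ such that the sets $x_j+\frac1{100}S_j$ are disjoint, where $S_j=S_{x_j}$ and $D_j=D_{x_j}$. The family is finite.

By \eqref{eq slow}, the norms at two points agree up to a factor $8$ if their balls of radius $\frac12$ meet. Thus the sets $x_j+\frac14S_j$ cover $B$, and by comparing volumes, each set $x_j+\frac12S_j$ meets at most $C$ others. By John's theorem, there are matrices $A_j$ with $|A_jh|\asymp|h|_{x_j}$, and $|S_j|\,|D_j|\geq c\,\eps^n$.

Choose cut-off functions $0\leq\theta_j\leq1$ which equal $1$ on $x_j+\frac14S_j$, are supported in $x_j+\frac12S_j$, and have uniformly bounded derivatives in the variable $A_j(x'-x_j)$. Then $\chi_j=\theta_j\prod_{i<j}(1-\theta_i)$ is a partition of unity on $B$ with the same type of bounds.

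Regard $\zeta(x)\chi_j(x')G(x')$ as a function of $Z=(A_j(x'-x_j),x_d)$. It is supported in a fixed ball. Its derivatives are $O(\eps)$ by \eqref{eq slow}, \eqref{eq G} and $\|A_j^{-1}\|\leq C$. Since $\|A_j\|\leq C\eps^{-1}\diam D_j$, Lemma \ref{lemma bump} bounds its Barron norm by $C\diam D_j$. The convex set $D_j$ contains a ball of radius $\sqrt\eps$, so
\[
\eps^{(n-1)/2}\diam D_j\leq C|D_j|\leq C\eps^{-n}|S_j|\,|D_j|^2\leq C\eps^{-n}\int_{x_j+\frac1{100}S_j}|D_{x'}|^2\d x' .
\]
Summing over $j$ and using \eqref{eq volume}, we obtain $\|\zeta\,(F_\eps-F_{2\eps})\|_\B\leq C\eps^{-(n-1)/2}$.

Since $n\geq2$, the sum of these bounds over the scales $\frac12,\frac14,\dots,\eps$ is dominated by its last term. As $F_1$ is smooth, $\phi_\eps=F_\eps-\frac12|\cdot|^2$ has the required properties.
\end{proof}

\begin{remark}
The change of variables in Step 3 is the one used by Klartag \cite{Kla} for the logarithmic Laplace transform, and \eqref{eq G} is a relative of the self-concordance of the entropic barrier \cite{BE}. Partitions of unity for slowly varying norms are constructed in \cite[Section 1.4]{Hor}. Counting cells through the product of a primal and a dual volume is familiar from polytope approximation \cite{AFM}.
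\end{remark}

\subsection{The upper bound}

\begin{theorem}[Complexity of convex classes]\label{theorem convex}
Every convex body satisfies $Q_K(\delta)\leq C\,\delta^{-d/2}$.
\end{theorem}

\begin{proof}
Cover $\partial K$ by finitely many bounded open sets $O_i$ such that $K\cap O_i=\{\ell_i\geq0\}\cap O_i$. Here $\ell_i(x)=x_d-\phi_i(x')$ in rotated coordinates, and $\phi_i$ is a convex Lipschitz function on $\R^{d-1}$. Let $\zeta_+,\zeta_-,\zeta_i$ be a smooth partition of unity on $\Omega$ subordinate to the interior of $K$, the complement of $K$ and the sets $O_i$.

If $x\in\spt\zeta_i$ and $|\ell_i(x)|$ is small, then $(x',\phi_i(x'))\in\partial K$ is at distance $|\ell_i(x)|$ from $x$. Thus $f=\zeta_+-\zeta_-+\sum_i\zeta_i\ell_i$ satisfies
\[
y_xf(x)\geq\min\{c,\dist(x,\partial K)\}\qquad\forall\ x\in\Omega .
\]
The Barron norm is invariant under rotations. By Lemma \ref{lemma convex function} with $\eps\asymp\delta$, there exists $f_\delta$ with $|f_\delta-f|\leq\delta/2$ and $\|f_\delta\|_\B\leq C\delta^{-(d-2)/2}$. The function $2f_\delta/\delta$ is admissible in the definition of $Q_K(\delta)$.
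\end{proof}

\begin{remark}\label{remark earlier upper}
Mollifying the category function as in \cite{EW} and using the embedding of $H^{(d+3)/2}$ into Barron space \cite{MSX} gives $Q_K(\delta)\leq C\delta^{-(d+2)/2}$. Dudley's approximation of $K$ by a polytope with $O(\delta^{-(d-1)/2})$ facets \cite{Dud}, combined with the classifier in Example \ref{example easy}(2), gives $C\delta^{-(d+1)/2}$. We show in Theorem \ref{theorem rough} that the exponent $d/2$ cannot be lowered.
\end{remark}

\section{Classes with edges}\label{section edges}

\subsection{A lower bound by Fourier decay}

\begin{definition}
We say that $K$ has an \emph{edge} at $p_0$ if $K=\{u\geq0,\,v\geq0\}$ near $p_0$, where $u,v$ are $C^1$-functions which vanish at $p_0$ and have linearly independent gradients there. We write $\Sigma=\{u=v=0\}$ and fix a linear map $E:\R^2\to\R^d$ such that $D(u,v)(p_0)\,E=I$.
\end{definition}

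The following is a dual form of the observation behind the theorem of Minsky and Papert \cite{MP} on intersections of half-spaces. Quantitative versions on the Boolean cube are due to Sherstov \cite{She}. Let $\iota=1$ on the quadrant $(0,\infty)^2$ and $\iota=-1$ elsewhere in $\R^2$.

\begin{lemma}\label{lemma quadrant}
For every $M\in\N$ there exist finitely many points $z_j\in\R^2$, none on the coordinate axes or the diagonal, and weights $c_j>0$ with $\sum_jc_j=1$ such that
\[
\sum_jc_j\,\iota(z_j)\,P(z_j)=0\qquad\text{for all polynomials $P$ of degree less than }M .
\]
\end{lemma}

\begin{proof}
Otherwise, $0$ is not in the convex hull of the functionals $P\mapsto\iota(z)P(z)$ at admissible points $z$. By separation in finite dimension and continuity, there is a polynomial $P\neq0$ with $\iota P\geq0$ off the axes. Write $P(s,t)=t^kP_1(s,t)$ with $P_1(\cdot,0)\not\equiv0$, and choose $s>0$ with $P_1(\pm s,0)\neq0$. Since $P$ changes sign across the horizontal axis at $(s,0)$, the number $k$ is odd. Since $P$ does not change sign at $(-s,0)$, it is even. This is a contradiction.
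\end{proof}

\begin{theorem}[Complexity of edges]\label{theorem fourier}
Let $K$ have an edge at $p_0$ and let $\beta>0$. Assume that every neighbourhood of $p_0$ in $\Sigma$ carries a probability measure $\mu$ such that
\begin{equation}\label{eq decay}
|\hat\mu(\xi)|\leq C_\mu\,|E^T\xi|^{-\beta}\qquad\forall\ \xi\in\R^d .
\end{equation}
Then $Q_K(\delta)\geq c\,\delta^{-1-\beta}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lemma quadrant} with $M>1+\beta$. For $p\in\Sigma$ and $|h|\leq1$ we have
\[
(u,v)\big(p+r(Ez_j+h)\big)=r\big(z_j+O(|h|)+o(1)\big)\qquad\text{as }(p,r)\to(p_0,0).
\]
Hence there are $\kappa,r_0>0$ and a neighbourhood $O$ of $p_0$ in $\Sigma$ such that $y=\iota(z_j)$ on $B_{\kappa r}(p+rEz_j)\subseteq\Omega$ for all $j$, all $p\in O$ and all $r\leq r_0$. Fix a measure $\mu$ on $O$ which satisfies \eqref{eq decay}.

Let $\omega$ be the uniform distribution on a disc around $0\in\R^2$ on which $|Ez|\leq\kappa/2$. Let $\pi_r$ be the law of $p+rE(z_j+z)$, where $p\sim\mu$, $j\sim(c_j)$ and $z\sim\omega$ are independent. Its support has distance at least $\kappa r/2$ from $\partial K$. The signed measure $\nu=y\cdot\pi_r$ annihilates affine functions, and
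\[
\hat\nu(\xi)=\hat\mu(\xi)\,\hat\omega(rE^T\xi)\sum_jc_j\,\iota(z_j)\,e^{-ir\,z_j\cdot E^T\xi}.
\]
By Taylor expansion, the sum is bounded by $C\min\{1,|rE^T\xi|^M\}$. In particular $\hat\nu(\tau\theta)=0$ if $E^T\theta=0$. For all other unit vectors $\theta$, the substitution $s=r|E^T\theta|\tau$ gives
\[
\int_\R\frac{|\hat\nu(\tau\theta)|}{\tau^2}\d\tau\leq C\,|E^T\theta|\,r^{1+\beta}\int_\R\frac{\min\{1,|s|^M\}}{|s|^{2+\beta}}\d s\leq C\,r^{1+\beta}.
\]
By Lemma \ref{lemma dual},
\begin{equation}\label{eq mean margin}
\int y_xf(x)\d\pi_r(x)\leq C\,r^{1+\beta}\,\|f\|_\B\qquad\forall\ f\in\B .
\end{equation}
If $r=2\delta/\kappa$ and $f$ is admissible for $Q_K(\delta)$, the left hand side is at least $1$.
\end{proof}

\begin{remark}
Convexity was not used in the proof. The theorem is consistent with Example \ref{example easy}: the edges of a polytope and the edge of an intersection of two balls lie in hyperplanes, and $\hat\mu$ does not decay in the normal direction.
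\end{remark}

\subsection{A convex class of maximal exponent}

To reach the exponent $d/2$, we need \eqref{eq decay} with $\beta$ close to $(d-2)/2$. We will see in Theorem \ref{theorem smooth upper} that the edge of two smooth uniformly convex bodies never has this property. We therefore use an edge whose curvature fluctuates on all scales. It is built from a zigzag function in the spirit of the Venetian blind constructions of geometric measure theory. Set
\[
\ell_k=2^{-k^2},\qquad W(s)=\sum_{k=1}^\infty4^{-k}(-1)^{\lfloor s/\ell_k\rfloor},\qquad Y(s)=\int_0^sW(t)\d t .
\]

\begin{lemma}\label{lemma strips}
For every $\eps\in(0,1)$ there exists $C_\eps$ such that for all $\lambda,b\in\R$ and $\eta>0$, the set $S=\{s\in[0,1):|Y(s)-\lambda s-b|\leq\eta\}$ satisfies $|S|\leq C_\eps\,\eta^{1-\eps}$.
\end{lemma}

\begin{proof}
Let $W_k$ be the $k$-th partial sum of $W$, with $W_0=0$, and let $Y_k(s)=\int_0^sW_k$. Then
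\[
|W-W_k|\leq4^{-k}/3,\qquad|Y-Y_k|\leq4^{-k}\ell_{k+1}/3 .
\]
The function $W_k$ is constant on each \emph{$k$-interval} $[i\ell_k,(i+1)\ell_k)\subseteq[0,1)$. We call a $k$-interval \emph{flat} if $|W_k-\lambda|\leq4^{-k}/2$ on it. On a $k$-interval $I$ which is not flat, $W-\lambda$ has constant sign and modulus at least $4^{-k}/6$, so $|S\cap I|\leq12\cdot4^k\eta$.

We may assume that $\eta\leq1$. Let $L\geq0$ be maximal with $4^L\eta\leq\ell_L$, and let $k<L$. Suppose that a $k$-interval $I$ contains a flat $(k+1)$-interval. Since $|W_{k+1}-W_k|=4^{-k-1}$, we have
\[
\tfrac18\,4^{-k}\leq|W_k-\lambda|\leq\tfrac38\,4^{-k}\qquad\text{on }I .
\]
In particular, $I$ is flat. On $S$ we have $|Y_k(s)-\lambda s-b|\leq4^{-k}\ell_{k+1}$, so $S\cap I$ lies in an interval of length $16\,\ell_{k+1}$. By induction, at most $17^k$ flat $k$-intervals meet $S$ for every $k\leq L$.

Every point of $S$ lies in a flat $L$-interval, or there is a first $k\leq L$ for which its $k$-interval is not flat. Each $(k-1)$-interval consists of at most $4^k$ intervals of level $k$. By maximality of $L$, we have $\ell_L=2^{2L+1}\ell_{L+1}\leq8\cdot16^L\eta$. Therefore
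\[
|S|\leq17^L\ell_L+\sum_{k=0}^L17^k\cdot4^k\cdot12\cdot4^k\eta\leq C\cdot272^L\,\eta .
\]
The claim follows since $L\leq\sqrt{\log_2(1/\eta)}$.
\end{proof}

\begin{theorem}[Optimality of the exponent]\label{theorem rough}
Let $\psi(s)=\frac{s^2}2+\int_0^sY(t)\d t$ and
\[
K=\Big\{x\in\R^d:\ |x|\leq1,\quad x_{d-1}\geq\sum_{j=1}^{d-2}\frac{x_j^2}2,\quad x_d\geq\sum_{j=1}^{d-2}\psi(x_j)\Big\}.
\]
Then $K$ is a convex body and $Q_K(\delta)\geq c_\eps\,\delta^{-d/2+\eps}$ for every $\eps>0$.
\end{theorem}

\begin{proof}
Since $\psi''=1+W\geq\frac23$, the set $K$ is convex. It has an edge at $0$, and we may take $E^T\xi=(\xi_{d-1},\xi_d)$. Let $\chi\in C_c^\infty(0,1)$ be a probability density supported as close to $0$ as required. Let $\mu$ be the measure on $\Sigma$ under which $x_1,\dots,x_{d-2}$ are independent with density $\chi$. Then $\hat\mu(\xi)$ is the product over $j\leq d-2$ of the integrals
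\[
\int\chi\,e^{-i\Phi}\d s,\qquad\Phi(s)=\xi_js+\xi_{d-1}\frac{s^2}2+\xi_d\,\psi(s).
\]
Let $\Lambda=|E^T\xi|\geq1$. We have $\Phi'=\xi_j+(\xi_{d-1}+\xi_d)s+\xi_dY$ and $|\Phi''|\leq3\Lambda$. We claim that
\begin{equation}\label{eq sublevel}
\big|\{s\in[0,1]:|\Phi'(s)|\leq\Lambda\eta\}\big|\leq C_\eps\,\eta^{1-\eps}\qquad\forall\ \eta>0 .
\end{equation}
If $|\xi_{d-1}+\xi_d|\geq|\xi_d|$, this holds because $\Phi''$ has constant sign and modulus at least $c\Lambda$. Otherwise $|\xi_d|\geq c\Lambda$, and \eqref{eq sublevel} follows from Lemma \ref{lemma strips}.

Insert $1=\frac\Lambda{\Lambda+\Phi'^2}+\frac{\Phi'}{\Lambda+\Phi'^2}\,\Phi'$ into the integral and integrate the second term by parts. This is legitimate as $\Phi'$ is Lipschitz-continuous. Using \eqref{eq sublevel} with $\eta=2^k\Lambda^{-1/2}$, we find that
\[
\Big|\int\chi\,e^{-i\Phi}\d s\Big|\leq\frac C{\sqrt\Lambda}+C\int_0^1\frac{\Lambda}{\Lambda+\Phi'^2}\d s\leq C_\eps\sum_{k=0}^\infty4^{-k}\Big(\frac{2^k}{\sqrt\Lambda}\Big)^{1-\eps}\leq C_\eps\,\Lambda^{-(1-\eps)/2}.
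\]
The final bound is trivial for $\Lambda\leq1$. Thus \eqref{eq decay} holds with $\beta=(1-\eps)(d-2)/2$ for every $\eps\in(0,1)$, and Theorem \ref{theorem fourier} applies.
\end{proof}

\subsection{Smooth edges}

\begin{definition}
A convex body $K$ is a \emph{smooth intersection} if $K=\{u\geq0,\,v\geq0\}$, where $u,v\in C^\infty(\R^d)$ have negative definite Hessians, $\Sigma=\{u=v=0\}$ is not empty, and $\nabla u,\nabla v$ are linearly independent on $\Sigma$.

A point $p\in\Sigma$ is \emph{generic} if for every non-zero $\xi\perp T_p\Sigma$, the height function $x\mapsto\xi\cdot x$ on $\Sigma$ has one of the following properties at its critical point $p$:
\begin{enumerate}
\item its Hessian is non-degenerate, or
\item its Hessian has a one-dimensional kernel, and its third derivative along a curve tangent to the kernel is not zero.
\end{enumerate}
\end{definition}

The third derivative in (2) depends only on the velocity of the curve at $p$. If $\xi=\nabla g(p)$ for a linear combination $g$ of $u$ and $v$, the Hessian of the height function is $-D^2g(p)|_{T_p\Sigma}$. From now on, we abbreviate
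\[
\gamma=\frac{3d-1}6=1+\frac{d-3}2+\frac13 .
\]

\begin{remark}
Any point $p\in\Sigma$ becomes generic after an arbitrarily small smooth perturbation of $u$ near $p$. First change $D^2u(p)$ so that its $d-2$ eigenvalues relative to $D^2v(p)$ on $T_p\Sigma$ are simple. For each eigenvector $e$ with eigenvalue $\lambda$ and $g=u-\lambda v$, the third derivative in (2) is $-D^3g(p)[e,e,e]$ plus terms which only involve first and second derivatives of $u,v$ at $p$. A small change of $D^3u(p)$ makes all these numbers non-zero.
\end{remark}

\begin{theorem}[Smooth edges: Lower bound]\label{theorem smooth lower}
If $K$ is a smooth intersection with a generic point, then $Q_K(\delta)\geq c\,\delta^{-\gamma}$.
\end{theorem}

\begin{proof}
Parametrize $\Sigma$ near the generic point by $X(s)$, $s\in\R^{d-2}$, with $X(0)=p$. Set $\Phi(s,\theta)=\theta\cdot X(s)$ for $|\theta|=1$. By Theorem \ref{theorem fourier}, it suffices to show that
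\begin{equation}\label{eq fold}
\Big|\int e^{-i\tau\Phi(s,\theta)}\chi(s)\d s\Big|\leq C\,\tau^{-\frac{d-3}2-\frac13}\qquad\forall\ \tau\geq1
\end{equation}
uniformly in $\theta$, for every smooth $\chi$ supported sufficiently close to $0$. By compactness, we may restrict $\theta$ to a small neighbourhood of a given $\theta_0$. If $\theta_0$ is not normal to $\Sigma$ at $p$, the integral decays faster than any power. In case (1), stationary phase gives the better bound $C\tau^{-(d-2)/2}$.

In case (2), choose coordinates $s=(s_1,s')$ such that the $s_1$-axis is the kernel. Then $\Phi$ has a non-degenerate critical point $s'=S(s_1,\theta)$ in the $d-3$ variables $s'$, and $\partial_{s_1}S(0,\theta_0)=0$. Stationary phase with parameters \cite[Theorem 7.7.6]{Hor} gives
\[
\int e^{-i\tau\Phi}\chi\d s'=\tau^{-\frac{d-3}2}\Big(e^{-i\tau\Phi_1(s_1,\theta)}\chi_1(s_1,\theta)+O(\tau^{-1})\Big),
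\]
where $\Phi_1(s_1,\theta)=\Phi(s_1,S(s_1,\theta),\theta)$ and $\chi_1$ is smooth. (For $d=3$ this step is empty.) The curve $s_1\mapsto(s_1,S(s_1,\theta_0))$ is tangent to the kernel, so $|\partial_{s_1}^3\Phi_1|\geq c$ near $(0,\theta_0)$. By van der Corput's lemma \cite[Chapter VIII, \S1.2]{Ste}, $|\int e^{-i\tau\Phi_1}\chi_1\d s_1|\leq C\tau^{-1/3}$. This proves \eqref{eq fold}.
\end{proof}

\begin{example}[A ball and an ellipsoid]\label{example ellipsoid}
Let $A=\operatorname{diag}(a_1,\dots,a_d)$ with $0<a_1<\dots<a_d$, $a_1<1<a_d$ and $a_i\neq1$ for all $i$. Let
\[
K=\{x:|x|^2\leq1,\ x^TAx\leq1\}.
\]
The vectors $x$ and $Ax$ are independent on $\Sigma$, since $1$ is not an eigenvalue of $A$. The edge $\Sigma=\{|x|=1,\ \sum_i(a_i-1)x_i^2=0\}$ contains points $p$ without zero coordinates. We show that all of them are generic.

The height function for $\xi=p$ has a definite Hessian. The other normals are multiples of $\xi=(A-\lambda)p$ with $\lambda\in\R$, for which the Hessian is $-(A-\lambda)|_{T_p\Sigma}$. The function
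\[
\lambda\mapsto\sum_{i=1}^d\frac{(a_i-1)\,p_i^2}{a_i-\lambda}
\]
has a zero in each of the $d-2$ intervals $(a_i,a_{i+1})$ which do not contain $1$. For such a zero, the vector $e=(A-\lambda)^{-1}(A-1)p\neq0$ is orthogonal to $p$ and to $(A-\lambda)p$, so $e\in T_p\Sigma$. It lies in the kernel of the Hessian, because $(A-\lambda)e=(A-1)p$ is normal. As $\dim T_p\Sigma=d-2$, we have found all degenerate values of $\lambda$, and each kernel is a line.

Let $X(s)$ be a curve in $\Sigma$ with $X(0)=p$ and $X'(0)=e$. Differentiating the constant $X^T(A-\lambda)X$ three times and the constant $X^T(A-1)X$ twice, we obtain
\[
\xi\cdot X'''(0)=-3\,(A-1)p\cdot X''(0)=3\,e^T(A-1)e=3(\lambda-1)|e|^2\neq0 .
\]
\end{example}

We turn to the matching upper bound. For any positive function $\lambda$, the classifier $\min\{u,\lambda v\}$ has the correct sign. Its crease $\{u=\lambda v\}$ contains $\Sigma$, and we choose $\lambda$ such that the crease has vanishing curvature in one direction along $\Sigma$.

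Let $K$ be a smooth intersection and write $z=(u,v):\R^d\to\R^2$. For $p\in\Sigma$ set
\[
\lambda(p)=\min_{0\neq e\in T_p\Sigma}\frac{D^2u(p)[e,e]}{D^2v(p)[e,e]}>0 .
\]
A minimizer $e$ lies in the kernel of $(D^2u(p)-\lambda(p)D^2v(p))|_{T_p\Sigma}$. The function $\lambda$ is Lipschitz-continuous on the compact manifold $\Sigma$. We extend it to a Lipschitz function $\lambda:\R^d\to[c,C]$ and denote by $\lambda_t$ its mollification at scale $t$. Then $|\lambda_t-\lambda|\leq Ct$ and $|D^k\lambda_t|\leq C_kt^{1-k}$ for $k\geq1$. Set
\[
g_t=u-\lambda_tv,\qquad\Delta_t=\frac{g_{2t}-g_t}{t^3}=\frac{\lambda_t-\lambda_{2t}}t\cdot\frac v{t^2}.
\]
Fix $R\geq1$ such that $|g_t|\leq Rt^2$ and $|\Delta_t|\leq R$ wherever $|z|\leq2t^2$.

\begin{lemma}[Functions concentrated at the edge]\label{lemma planks}
Let $t>0$ be small. Let $\Psi(a,\zeta,\Delta)$ be a smooth function on $\R\times\R^2\times\R$ which vanishes for $|\zeta|\geq2$. The bounds on $\Psi$ below are required for $|\Delta|\leq R$ and for derivatives of total order at most $d+3$.
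\begin{enumerate}
\item If $\Psi$ vanishes for $|a|\geq2$, $|\partial^\alpha\Psi|\leq1$ and $t^3\leq h\leq2Rt^2$, then
\[
\big\|\Psi(g_t/h,\,z/t^2,\,\Delta_t)\big\|_\B\leq C\,t^{-1}h^{-(d-1)/2}.
\]
\item If $|\partial_a^k\partial_{\zeta,\Delta}^\alpha\Psi|\leq(1+|a|)^{N-k}$ for some $0\leq N<\frac{d-1}2$, then
\[
\big\|\Psi(g_t/t^3,\,z/t^2,\,\Delta_t)\big\|_\B\leq C_N\,t^{-3\gamma}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf First claim.} The function is supported within distance $Ct^2$ of $\Sigma$. By a smooth partition of unity at scale $t$, we split it into $O(t^{-(d-2)})$ pieces, each supported in a ball $B_{3t}(p)$ with $p\in\Sigma$.

Fix $p$ and let $g=u-\lambda(p)v$. We use affine coordinates $s=(s_1,s_2,s_3,s')$, $s'\in\R^{d-3}$, where
\[
s_1=\nabla g(p)\cdot(x-p),\qquad s_2=\nabla v(p)\cdot(x-p),
\]
and $(s_3,s')$ are orthonormal coordinates of the projection of $x-p$ to $T_p\Sigma$. The $s_3$-axis is chosen in the kernel of $D^2g(p)|_{T_p\Sigma}$. This change of coordinates is bi-Lipschitz, uniformly in $p$. On the support of the piece, the variable
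\[
X=\big(s_1/t^2,\ s_2/t^2,\ s_3/t,\ s'/t\big)
\]
is bounded. We call a function \emph{tame} if it is bounded on this support together with its $X$-derivatives of each order, uniformly in $t$ and $p$. The cut-off function, $z/t^2$, $(\lambda_t-\lambda(p))/t$ and $(\lambda_{2t}-\lambda(p))/t$ are tame. Hence so are $\Delta_t$ and $(g_t-g)/t^3$.

The Taylor expansion of $g$ at $p$ contains no terms $s_3^2$ or $s_3s'$. The quadratic terms with a factor $s_1$ or $s_2$, as well as the cubic remainder, are $t^3$ times a tame function. Therefore
\begin{equation}\label{eq normal form}
g_t=s_1+q(s')+t^3\,T
\end{equation}
for a quadratic form $q$ with bounded coefficients and a tame function $T$.

We subdivide further by a partition of unity at scale $\sqrt h\leq Ct$ in $s'$. This yields $O((t/\sqrt h)^{d-3})$ pieces with centres $|s_0'|\leq Ct$. On each of them, we use the affine coordinates
\[
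Z=\Big(\frac{s_1+q(s_0')+\nabla q(s_0')\cdot(s'-s_0')}h,\ \frac{s_2}{t^2},\ \frac{s_3}t,\ \frac{s'-s_0'}{\sqrt h}\Big).
\]
Since $h\leq Ct^2$, the variable $X$ is an affine function of $Z$ with bounded coefficients. So tame functions have bounded $Z$-derivatives. By \eqref{eq normal form},
\[
g_t/h=Z_1+q(Z')+(t^3/h)\,T .
\]
As a function of $Z$, the piece is therefore supported in a fixed ball and has bounded derivatives up to order $d+3$. The linear part of $x\mapsto Z$ has norm at most $C/h$. By Lemma \ref{lemma bump}, the piece has Barron norm at most $C/h$. There are $O(t^{-1}h^{-(d-3)/2})$ pieces in total.

{\bf Second claim.} Decompose $\Psi$ smoothly into parts supported in $|a|\leq2$ and in $2^{k-1}\leq|a|\leq2^{k+1}$, $k\geq1$. Only those with $h=2^kt^3\leq2Rt^2$ contribute. In the variable $a/2^k=g_t/h$, the $k$-th part has derivatives of size $O(2^{kN})$. By the first claim, the norm is at most
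\[
C\sum_{k\geq0}2^{kN}\,t^{-1}\,(2^kt^3)^{-(d-1)/2}\leq C_N\,t^{-(3d-1)/2}=C_N\,t^{-3\gamma}.\qedhere
\]
\end{proof}

For $d=3$ and $h=t^3$, the pieces are the planks of size $t\times t^2\times t^3$ which are familiar from the harmonic analysis of space curves.

\begin{theorem}[Smooth edges: Upper bound]\label{theorem smooth upper}
Every smooth intersection satisfies $Q_K(\delta)\leq C\delta^{-\gamma}$. In particular, if $K$ has a generic point, then
\[
Q_K(\delta)\asymp\delta^{-(3d-1)/6}.
\]
\end{theorem}

\begin{proof}
{\bf Step 1. A single scale.} Let $\tilde\sigma$ be smooth with $\tilde\sigma=\sigma$ outside $(-1,1)$ and $|\tilde\sigma-\sigma|\leq1$. Set
\[
m_t=u-t^3\,\tilde\sigma(g_t/t^3).
\]
This function differs from $\min\{u,\lambda_tv\}$ by at most $t^3$, and only where $|g_t|<t^3$. There exists $C_0\geq1$ such that
\begin{equation}\label{eq sign}
y\,m_t\geq c\,|\min\{u,v\}|\qquad\text{where }|z|\geq C_0t^3 .
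\end{equation}
Indeed, $\min\{u,\lambda_tv\}$ and $\min\{u,v\}$ have the same sign and comparable size. If $|g_t|<t^3$ and $|z|\geq C_0t^3$ with $C_0$ large, then both $|u|$ and $|\lambda_tv|$ exceed $2t^3$, so the smoothing changes the minimum by at most half of its modulus.

{\bf Step 2. Combining the scales.} Fix a small $t_0\leq1/(4C_0)$. Set $t_j=2^{-j}t_0$ and $r=t_J^3$ for some $J\geq1$. Let $\eta:\R^2\to[0,1]$ be smooth, equal to $1$ on $B_1(0)$ and supported in $B_2(0)$. Set $\eta_0=1$, $\eta_{J+1}=0$ and $\eta_j=\eta(z/t_j^2)$ for $1\leq j\leq J$. We define
\begin{equation}\label{eq telescope}
F=\sum_{j=0}^J(\eta_j-\eta_{j+1})\,m_{t_j}=m_{t_0}+\sum_{j=1}^J\eta_j\,(m_{t_j}-m_{2t_j}).
\end{equation}
The first sum is a convex combination. For $j<J$, its $j$-th weight vanishes unless $|z|\geq t_j^2/4\geq C_0t_j^3$. By \eqref{eq sign},
\begin{equation}\label{eq sign F}
y\,F\geq c\,|\min\{u,v\}|\qquad\text{where }|z|\geq C_0r .
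\end{equation}

{\bf Step 3. The norm.} We have
\begin{equation}\label{eq H}
m_t-m_{2t}=t^3H(g_t/t^3,\Delta_t),\qquad H(a,\Delta)=8\,\tilde\sigma\Big(\frac{a+\Delta}8\Big)-\tilde\sigma(a).
\end{equation}
For $|\Delta|\leq R$, the function $H$ equals $\Delta$ if $a\geq R+8$ and vanishes if $a\leq-R-8$. So Lemma \ref{lemma planks}(2) applies to $\eta(\zeta)H(a,\Delta)$ with $N=0$. Since $\gamma>1$, the second expression in \eqref{eq telescope} gives
\[
\|F\|_\B\leq C+C\sum_{j=1}^Jt_j^{3-3\gamma}\leq C\,r^{1-\gamma}.
\]
If $\dist(x,\partial K)\geq\delta$, then $|z|\geq|\min\{u,v\}|\geq c\delta$ by \eqref{eq concave}. Choose the least $J$ with $C_0r\leq c\delta$. Then $r\asymp\delta$, and $CF/\delta$ is admissible by \eqref{eq sign F}.
\end{proof}

\begin{remark}
For $K$ as in Example \ref{example ellipsoid}, several closely related problems are much easier.
\begin{enumerate}
\item \emph{Depth.} Since $u$ and $v$ are Barron functions, $\min\{u,v\}=u-\sigma(u-v)$ lies in the space for two hidden layers of \cite{EWdeep}. In that space, the complexity of $K$ is $O(\delta^{-1})$.
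\item \emph{Symmetric difference.} The classifier $-Cuv/\delta^2$ shows that the symmetric difference of the ball and the ellipsoid has complexity $O(\delta^{-2})$. For $d\geq5$, it is easier to classify than their intersection.
\item \emph{Finer labels.} Form three classes from the points of $\Omega$ at which one of the scores $0,-u,-v$ exceeds the other two by at least $\delta$. The multi-label complexity of \cite[Section 3]{EW} is $O(\delta^{-1})$. Merging the last two labels raises the complexity on the same data to at least $c\,\delta^{-\gamma}$. This follows from \eqref{eq mean margin}: the points $z_j$ avoid the axes and the diagonal, so $\pi_r$ is supported in the three classes if $\kappa$ and $O$ are small and $r=C\delta$.
\end{enumerate}
\end{remark}

\section{Classes which touch}\label{section touching}

We now remove the gap and let the data be uniformly distributed in $\Omega$. The complexity is then infinite, and its role is taken by the risk decay function of \cite[Section 4]{EW},
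\[
\rho_K(Q)=\inf_{\|f\|_\B\leq Q}\frac1{|\Omega|}\int_\Omega\max\{0,1-y_xf(x)\}^2\d x .
\]
In \cite{EW}, slow decay of this function is produced by concentrating the data at the decision boundary. An edge produces slow decay even for uniform data.

\begin{theorem}[Risk decay]\label{theorem risk}
Let $K$ be a smooth intersection with a generic point. Then $\rho_K(Q)\geq c\,Q^{-2/\gamma}$. If $d\geq7$, then
\[
\rho_K(Q)\asymp Q^{-2/\gamma}=Q^{-12/(3d-1)}.
\]
\end{theorem}

\begin{proof}
{\bf Lower bound.} We use the measures $\pi_r$ from the proof of Theorem \ref{theorem fourier}. By \eqref{eq fold}, we may take $1+\beta=\gamma$ and a measure $\mu$ with smooth density. The map $(p,\zeta)\mapsto p+E\zeta$ is a diffeomorphism near $(p_0,0)\in\Sigma\times\R^2$. If $O$ and $r_0$ are small, $\pi_r$ therefore has Lebesgue density at most $Cr^{-2}$.

Let $\|f\|_\B\leq Q$, and choose $r\asymp Q^{-1/\gamma}$ such that \eqref{eq mean margin} gives $\int yf\d\pi_r\leq\frac12$. By Jensen's inequality,
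\[
\frac14\leq\int\max\{0,1-yf\}^2\d\pi_r\leq\frac C{r^2}\int_\Omega\max\{0,1-yf\}^2\d x .
\]

{\bf Upper bound: The classifier.} The function in \eqref{eq telescope} has a transition layer of width $r$ along all of $\partial K$. We make it steeper away from the edge. In the notation of the proof of Theorem \ref{theorem smooth upper}, set
\[
M_t=(r^2+g_t^2)\,m_t ,
\]
and define $F$ by \eqref{eq telescope} with $M_t$ in place of $m_t$.

Where $|z|\leq C_0r$, we have $F=M_{t_J}$ and thus $|F|\leq Cr^3$. At every point, either $|g_t|\geq c|z|$ or $|\min\{u,v\}|\geq c|z|$. By \eqref{eq sign}, it follows that
\[
y\,F\geq c\,\min\big\{r^3,\ |z|^2\,|\min\{u,v\}|\big\}\qquad\text{where }|z|\geq C_0r .
\]
Hence $f=CF/r^3$ satisfies $yf\geq-C$ everywhere, and $yf\geq1$ outside the set
\[
\mathcal N=\{|z|\leq C_0r\}\cup\big\{|z|^2\,|\min\{u,v\}|\leq r^3\big\}.
\]
In the $z$-plane, the part of this set with $2^kr\leq|z|\leq2^{k+1}r$ has area at most $C\,2^kr\cdot4^{-k}r$. As $z$ is a submersion near the compact set $\Sigma$, the part of $\mathcal N$ in a fixed neighbourhood of $\Sigma$ has volume $O(r^2)$. The rest lies within distance $Cr^3$ of $\partial K$ by \eqref{eq concave}. So the risk of $f$ is at most $Cr^2$.

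{\bf Upper bound: The norm.} Let $t=t_j$ with $1\leq j\leq J$, and write $a=g_t/t^3$ and $\Delta=\Delta_t$. By \eqref{eq H},
\begin{align*}
M_t-M_{2t}&=(r^2+g_{2t}^2)(m_t-m_{2t})+(g_t^2-g_{2t}^2)\,m_t\\
&=t^9\Big[\Big(\frac{r^2}{t^6}+(a+\Delta)^2\Big)H(a,\Delta)+(2a\Delta+\Delta^2)\,\tilde\sigma(a)\Big]-t^7\,\Delta\Big(\frac{2g_t}{t^2}+t\Delta\Big)\frac u{t^2}.
\end{align*}
We multiply by $\eta(z/t^2)$. Since $r\leq t^3$, Lemma \ref{lemma planks}(2) applies to the square bracket with $N=2<\frac{d-1}2$, so the first term has norm at most $Ct^{9-3\gamma}$. To the second term we apply Lemma \ref{lemma planks}(1) with $h=Rt^2$. A cut-off in $g_t/h$ can be inserted without changing the function, as $|g_t|\leq h$ on its support. We obtain the bound $Ct^{7-d}$, which is at most $Ct^{9-3\gamma}$ for $d\geq5$.

Since $\gamma>3$ for $d\geq7$, summation over $j$ gives $\|F\|_\B\leq Cr^{3-\gamma}$. Thus $\rho_K(Cr^{-\gamma})\leq Cr^2$ along a geometric sequence of values of $r$. The claim follows because $\rho_K$ is monotone.
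\end{proof}

\begin{remark}
The proof of the lower bound applies to every risk $\int L(-yf)$ with a non-negative, convex, non-decreasing loss $L$ such that $L(-\frac12)>0$. This includes hinge loss and logistic loss. Consider the estimator of \cite[Section 4]{EW}, which minimizes the empirical risk over networks with $m$ neurons under a path-norm penalty with weight of order $m^{-1/2}$. Comparison with $f=0$ shows that its norm is $O(\sqrt m)$. For the body in Example \ref{example ellipsoid}, its population risk is therefore at least $c\,m^{-6/(3d-1)}$, for every training sample of any size.
\end{remark}

\section{Concluding Remarks}

Convexity of a class does not protect two-layer networks from the curse of dimensionality, and a single curved edge suffices to cause it. The precise statements are
\begin{enumerate}
\item Theorems \ref{theorem convex} and \ref{theorem rough} for the largest exponent $d/2$ among all convex bodies,
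\item Theorem \ref{theorem fourier} for the link between complexity and Fourier decay,
\item Theorems \ref{theorem smooth lower} and \ref{theorem smooth upper} for the exact order $\delta^{-(3d-1)/6}$ of generic smooth intersections, and
\item Theorem \ref{theorem risk} for the risk decay of touching classes.
\end{enumerate}

Some questions are not settled here. We do not know whether the loss of $\delta^\eps$ in Theorem \ref{theorem rough} can be avoided. For $3\leq d\leq6$, Theorem \ref{theorem risk} only gives a lower bound, which we do not claim to be sharp. Our constants depend on the dimension and on the body. Finally, our lower bounds concern the norm and convex risks. It would be interesting to know whether edges also force a large misclassification probability for the maximum margin classifier of a finite sample.

\end{document}
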